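# Queueing, Retransmission and Feedback: The Large-Array Reliability Law of Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question for low-latency massive MIMO is how reliably packets can be delivered within a few frames when coding, retransmission and scheduling are all free to choose. We study a multiuser uplink with Rayleigh block fading, no channel state information and noiseless feedback, as the number of antennas $M$ grows. The frame size, the number of users and the deadline of $d$ frames are fixed, and packets of $\Theta(\log M)$ bits arrive in every frame at a utilization $\rho<1$. Under a peak power constraint, with $d\ge2$ and $Q$ feedback values per frame, the least probability of missing a deadline during a session is $\exp[-\Theta(M^{1-\rho}\min\{Q^{2/n},\log M\})]$. Here $n$ is the signal dimension of the most heavily loaded set of users. Thus ACK/NACK feedback does not improve the order of the exponent, while about $\frac n2\log_2\log M$ feedback bits are necessary and sufficient for the best order. If the most heavily loaded set is unique and the feedback is a large enough multiple of $\log\log M$ bits, we find the exponent including its leading constant. Separate users then do as well as one encoder that holds all of their packets. We also show that the minimum average latency is $1+\exp[-\Theta(M^{1-\rho})]$ frames, under either a peak or an average power constraint.

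## I. Introduction

Ultra-reliable low-latency communication requires packets to be delivered within a few frames, with very few exceptions. Massive MIMO is a natural tool for this, since a large array averages out both fading and noise. This paper asks how much reliability $M$ antennas can provide, and which transmission control attains it.

Du, Sun, Shroff and Sabharwal [1] identified the central tradeoff. A cautious rate makes packets wait, and an aggressive rate causes retransmissions. They let the packet size grow like $\log M$ and studied the minimum latency as a function of $M$. Their analysis approximates decoding errors by outages, uses ACK/NACK feedback, and discards failed transmissions. They describe the joint distributed design for several users as apparently intractable, and decouple the users through a bound on the interference.

We keep their scaling and optimize over all causal codes on the fading channel itself. Throughout, the frame size, the number of users and the deadline are fixed, the feedback is noiseless, and the spatial covariances satisfy a regularity condition that includes i.i.d. fading. Our contributions are as follows.

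- **The exact exponent.** Suppose that the power constraint is a peak constraint, $d\ge2$, one set of users is the unique bottleneck, and the feedback is a large enough multiple of $\log\log M$ bits. Then the least probability $P_e^*$ of a missed deadline satisfies
$$-\log P_e^*\cong (d-1)\,R\,\frac{M}{2\pi}\left(Ve^{-R}\right)^{2/n}.$$
Here $R$ is the number of nats that arrive per frame at the bottleneck users. The numbers $n$ and $V$ are the dimension and the Fisher volume of the set of received covariances that these users can produce.

- **The value of feedback.** For every rate vector with utilization $\rho<1$, under the peak constraint and with $d\ge2$, the exponent has order $M^{1-\rho}\min\{Q^{2/n},\log M\}$. Queueing and retransmission can therefore multiply the exponent by $\log M$, but they cannot do so with ACK/NACK feedback.

- **The array-latency curve.** The minimum average latency exceeds one frame by $\exp[-\Theta(M^{1-\rho})]$. This holds with any feedback, and also under the average power constraint of [1]. The outage model predicts an excess of at most $e^{-cM\log M}$, which no code attains with frames of fixed size.

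*Related Work:* Östman et al. [2] showed that outage approximations can be inaccurate for short packets in massive MIMO, and gave finite-blocklength bounds for pilot-based schemes. Chen et al. [3] designed uniquely decodable noncoherent multiuser constellations. Fisher volume determines the large-array capacity of a single link, as shown by Yang and Combes [4] on the basis of Clarke and Barron [5]. These works do not treat queues served with feedback. ARQ with one or several feedback bits has been analyzed in the high-SNR outage regime [6], [7].

The closest result on delay is Sahai's uncertainty-focusing bound [8]. He showed that it is attained, as the deadline grows, on erasure channels and on symmetric channels with positive zero-error capacity. Our first converse is a large-array form of this bound. We attain it at every fixed $d\ge2$, for a multiple-access channel, with limited feedback. Our second converse is related to the work of Mirghaderi, Goldsmith and Weissman on rate-limited feedback [9].

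Our schemes borrow three ideas: describing past noise to the receiver [10], buffering variable-length descriptions [11], and resolving the receiver's list cooperatively [12]. What is new is a construction in which these steps lose only an arbitrarily small constant number of nats per frame, on a nonlinear multiuser channel. The leading constant of the exponent depends on this.

Section II gives the model. Section III bounds the reliability of every policy, and Section IV presents policies that meet the bounds. Section V gives examples, and Section VI concludes. The proofs are in the appendices.

*Notations:* Logarithms are natural unless a base is shown. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a set $A$ of users, $r(A)=\sum_{k\in A}r_k$. The relation $f\cong g$ means $f/g\to1$ as $M\to\infty$. The positive constants $c$ and $C$ do not depend on $M$ and may change from line to line.

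## II. System Model and Problem Formulation

### A. System Model

*1) Physical Layer Model:* There are $K$ single-antenna users. A frame has $N$ subcarriers with $T$ symbols each. On subcarrier $\nu$, user $k$ sends $\mathbf x_{k,\nu}\in\mathbb C^T$, and the base station receives
$$\mathbf y_\nu=\sum_{k=1}^K\mathbf x_{k,\nu}\otimes\mathbf h_{k,\nu}+\mathbf z_\nu\in\mathbb C^{TM}.$$
The noise $\mathbf z_\nu\sim\mathcal{CN}(0,\mathbf I)$ and the channels $\mathbf h_{k,\nu}\sim\mathcal{CN}(0,\boldsymbol\Gamma_k)$ are independent across users, subcarriers and frames. Only their laws are known. A code may include pilots.

We assume that $\boldsymbol\Gamma_k=\sum_j\gamma_{kj}\mathbf G_j$, where:

- the real vectors $(\gamma_{kj})_j$ are nonzero and do not depend on $M$;
- the Hermitian matrices $\mathbf G_j$ have bounded spectral norms;
- the eigenvalues of the matrix $[\operatorname{tr}(\mathbf G_i\mathbf G_j)/M]$ are bounded away from zero.

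This covers i.i.d. fading, a common correlation matrix, and asymptotically linearly independent covariances.

*2) Arrivals and Feedback:* In frames $t=1,\dots,L$, user $k$ receives a packet $W_{k,t}$. Packets are independent, and $W_{k,t}$ is uniform on $\lceil M^{r_k}\rceil$ values, with $r_k>0$ fixed. It must be decoded by the end of frame $t+d-1$, so a session lasts $L+d-1$ frames.

After each frame, the base station broadcasts one of $Q=Q(M)\ge1$ values, without error or delay. This value is a function of its past observations. We allow $Q=\infty$. A user's input is a function of its own packets so far and of the past feedback.

*3) Transmission Power:* The *peak constraint* is $|\mathbf x_{k,\nu}|^2\le TP$ in every frame. The weaker *average constraint* requires this only on average over the session and in expectation.

### B. Signal Dimension and Utilization

Regard the inputs of one frame as a real vector $x$, and define the quadratic map
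$$\phi(x)=\Big(\sum_k\gamma_{kj}\,\mathbf x_{k,\nu}\mathbf x_{k,\nu}^H\Big)_{j,\nu}.$$
The stacked output $\mathbf y$ is Gaussian with covariance $\boldsymbol\Sigma_\theta=\mathbf I+\mathcal L\theta$, where $\theta=\phi(x)$. Here $\mathcal L\theta$ is block diagonal, with blocks $\sum_j\theta_{j,\nu}\otimes\mathbf G_j$. The Fisher metric per antenna is
$$|v|_\theta^2=\frac1M\big\|\boldsymbol\Sigma_\theta^{-1/2}(\mathcal Lv)\boldsymbol\Sigma_\theta^{-1/2}\big\|_F^2 .$$

Let $\phi_A(x)$ be $\phi(x)$ with the users outside $A$ silent, and let $n(A)$ be the maximal rank of its Jacobian. The function $n(\cdot)$ is submodular. The *utilization* is
$$\rho=\max_{A\ne\emptyset}\frac{2r(A)}{n(A)},$$
and we assume $\rho<1$. A maximizing set is a *bottleneck*. By submodularity, the union $S$ of all bottlenecks is a bottleneck. The bottleneck is unique for all rate vectors outside finitely many hyperplanes.

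Put $n=n(S)$ and $R=\sum_{k\in S}\log\lceil M^{r_k}\rceil$. Let $\mathcal M$ be the image under $\phi_S$ of the inputs that obey the peak constraint. Let $V$ be its $n$-dimensional Fisher volume, which is bounded above and away from zero as $M$ varies. Define
$$\sigma^2=\frac{(Ve^{-R})^{2/n}}{2\pi}=\Theta(M^{-\rho}),\qquad \Lambda=(d-1)RM\sigma^2. \tag{1}$$

### C. Reliability and Latency Minimization

We fix $K,N,T,P,d$ and the rates, and let $M\to\infty$. The session length may be any sequence with
$$L\ge(\log M)^2,\qquad \log L=o(M^{1-\rho}).$$
Let $P_e^*$ be the infimum, over all policies, of the probability that some packet of the session is not decoded correctly by its deadline.

To define latency, let the base station release packets before their deadlines. The latency of a packet is the number of frames from its arrival to its release, counting both ends. As in [1], a packet that is lost or wrong is charged a constant $D_{\rm drop}>1$ instead. Let $D^*(M)$ be the least expected latency, averaged over packets.

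## III. Large-Array Reliability Bounds

**Theorem 1 (Reliability Upper Bounds).**

(a) *Under the peak constraint, for $d\ge2$ and any $Q$,*
$$-\log P_e^*\le(1+o(1))\Lambda .$$
*This remains true if the users in $S$ know each other's packets.*

(b) *Under the average constraint, if $Q\le(\log M)^{n/2}$, then*
$$-\log P_e^*=O(M^{1-\rho}Q^{2/n}).$$
*If $d=1$, then $-\log P_e^*=O(M^{1-\rho})$ for every $Q$.*

*Proof.* For (a), we perturb the received covariance until the queues must overflow. For (b), we find two packet sequences that the feedback does not separate. Appendix B gives the details. ∎

The formula for $\Lambda$ has a queueing interpretation. A disturbance of variance $\sigma^2$ in each of the $n$ Fisher dimensions costs $Mn\sigma^2/2$ in log-probability per frame. It reduces the service to $\log V-\frac n2\log(2\pi e\sigma^2)=R-n/2$ nats. Each nat of backlog therefore costs $M\sigma^2$, and a deadline is missed when the backlog reaches $(d-1)R$.

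## IV. Large-Array Optimal Transmission Control

### A. A Layered Multiuser Constellation

Call $x$ *generic* if every set of columns of the Jacobian $d\phi(x)$ has its largest possible rank. The other points form a proper algebraic set. A set of real input coordinates is *independent* if its columns are independent at generic points. A *base* is an independent set of $n$ coordinates that belong to users in $S$. An *extended base* is an independent set that contains a base.

Count the coordinates of each user in an extended base. By Edmonds' theorem on polymatroids [13], the convex hull of these count vectors is
$$\mathcal P=\{\lambda\ge0:\ \lambda(A)\le n(A)\text{ for all }A,\ \lambda(S)=n\}.$$
The vector $2r/\rho$ lies in $\mathcal P$, and it satisfies strictly every constraint with $A\not\subseteq S$. Hence, for a small fixed $\kappa'>0$, the following vector also lies in $\mathcal P$:
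$$\lambda_k=\frac{2r_k}{\rho}\quad(k\in S),\qquad \lambda_k=\frac{2r_k}{(1-\kappa')\rho}\quad(k\notin S).$$

List all extended bases as $\mathcal B_1,\dots,\mathcal B_m$, with repetitions, so that consecutive bases differ by at most one exchange. If $n_{\ell k}$ is the number of coordinates of user $k$ in $\mathcal B_\ell$, then
$$\lambda_k=\sum_\ell\beta_\ell n_{\ell k},\qquad\beta_\ell\ge0,\qquad\sum_\ell\beta_\ell=1. \tag{2}$$
If the bottleneck is unique and $\kappa'$ is small, then $\lambda$ is in the relative interior of $\mathcal P$. In that case we take every $\beta_\ell>0$.

Fix a generic $x^\circ$, and put $\mathbf D=d\phi(x^\circ)$. Let the columns of $\mathbf E_1$ be nonzero multiples of the unit vectors of the first base. Obtain $\mathbf E_{\ell+1}$ from $\mathbf E_\ell$ by making the exchange. Scale the entering column so that
$$\mathbf D\mathbf E_{\ell+1}=\mathbf D\mathbf E_\ell\boldsymbol\Psi_\ell,$$
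where $\boldsymbol\Psi_\ell$ has unit diagonal and differs from the identity in at most one column. Let $\mathbf E'_\ell$ contain the remaining unit vectors of $\mathcal B_\ell$, which belong to users outside $S$.

For $0<\kappa\le1$, consider the inputs
$$x=x^\circ+\sum_{\ell=1}^m\Delta_\ell(\mathbf E_\ell u_\ell+\mathbf E'_\ell u'_\ell)+\Delta_m(\mathbf E_m\omega+\omega'),\qquad\Delta_{\ell-1}=(1+\kappa)q_\ell\Delta_\ell. \tag{3}$$
The *digits* are the entries of $u_\ell$, in $\{0,\dots,q_\ell-1\}$, and of $u'_\ell$, in $\{0,\dots,q'_\ell-1\}$. Each digit belongs to one user. The last term of (3) is the *inner term*, and it has $\omega\in[0,1/(1+\kappa)]^n$.

**Lemma 1.** *There are constants $c,q_0$ and a convex neighborhood $\mathcal U$ of $x^\circ$ with the following property. Suppose that $q_\ell\ge q_0q'_\ell$ for all $\ell$, and that $|\omega'|\le1/q_0$. If the digits of two inputs $x,\tilde x\in\mathcal U$ first differ in layer $\ell$, by $(v,v')$, then*
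$$|\phi(x)-\phi(\tilde x)|\ge c\,\Delta_\ell\,|(v,v')|.$$

*Proof.* A single exchange is a shear, so each layer fits between the points of the preceding one. See Appendix C. ∎

### B. Reliability as a Function of Feedback

The first policy protects most digits by wide spacing and leaves the finest digits exposed to errors. The base station echoes its estimate of those digits. Each user describes the error in the next frame, and queues the bits that the description displaces.

**Theorem 2 (Large-Array Reliability Scaling).** *Under the peak constraint, for $d\ge2$ and every $Q$,*
$$-\log P_e^*=\Theta\big(M^{1-\rho}\min\{Q^{2/n},\log M\}\big).$$
*The same holds under the average constraint if $Q\le(\log M)^{n/2}$. For $d=1$, under either constraint and for every $Q$, $-\log P_e^*=\Theta(M^{1-\rho})$.*

*Proof.* Theorem 1 gives the upper bounds. Appendix D analyzes the policy. ∎

One ACK/NACK bit per user corresponds to $Q=2^K$. Its exponent has the same order as that of a system with no feedback and a one-frame deadline.

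**Corollary 1 (Array-Latency Curve).** *Under either power constraint, for every fixed $d$ and every $Q$,*
$$D^*(M)-1=\exp[-\Theta(M^{1-\rho})].$$

*Proof.* The policy for $d=1$ gives the upper bound. For the lower bound, every packet not released correctly in its first frame adds at least $\min\{1,D_{\rm drop}-1\}$ to the total latency. By Theorem 1(b) with $d=1$, some such packet exists with probability at least $\exp(-CM^{1-\rho})$. Dividing by $KL$ does not change the order of the exponent. ∎

### C. The Exact Exponent

The echo policy loses constant factors for three reasons. Independent users do not fill $\mathcal M$ uniformly, they describe correlated errors separately, and they have separate queues.

The second policy removes these losses by slightly overloading the inner term. The base station is left with a list of candidates, while each user can locate the truth in that list from its own codeword. This shared knowledge selects the region of $\mathcal M$ used in the next frame and lets one user describe the error for everyone. The base station then spreads the backlog in proportion to the arrival rates.

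**Theorem 3 (Optimal Large-Array Reliability).** *Assume the peak constraint, $d\ge2$, and a unique bottleneck. There is a constant $C_0$, depending only on the fixed system parameters and the rates, such that $Q\ge(\log M)^{C_0}$ implies*
$$-\log P_e^*\cong(d-1)\,R\,\frac M{2\pi}\left(Ve^{-R}\right)^{2/n}.$$

*Proof.* Theorem 1(a) is the converse. Appendix E constructs the policy. ∎

Under these assumptions, neither unlimited feedback nor sharing packets among the bottleneck users improves the leading term. The users outside the bottleneck do not affect it.

## V. Examples

*1) I.i.d. Fading:* Let $\boldsymbol\Gamma_k=\gamma_k\mathbf I$. On each subcarrier, $\phi_A$ ranges over positive semidefinite matrices of rank at most $a=\min\{|A|,T\}$. Hence $n(A)=Na(2T-a)$. With equal rates, $|A|/n(A)$ is strictly increasing in $|A|$, so the set of all users is the unique bottleneck. Theorem 3 then applies whenever $\rho<1$. This includes $K>T$, where orthogonal pilots do not exist.

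*2) One User:* Let $\boldsymbol\Gamma_1=\gamma\mathbf I$, so that $n=N(2T-1)$. Write $\gamma\mathbf x\mathbf x^H=p\,\mathbf u\mathbf u^H$ with $|\mathbf u|=1$. On one subcarrier the Fisher metric is
$$\frac{dp^2}{(1+p)^2}+\frac{2p^2}{1+p}\,|d\mathbf u|^2,\qquad d\mathbf u\perp\mathbf u .$$
The space of directions has volume $\pi^{T-1}/(T-1)!$, so
$$V=\left[\frac{\pi^{T-1}}{(T-1)!}\int_0^{\gamma TP}\Big(\frac{2p^2}{1+p}\Big)^{T-1}\frac{dp}{1+p}\right]^N .$$

*3) The Outage Approximation:* In [1], the excess latency is stated to be asymptotic to the probability that an effective channel gain falls below $CM^{-c}$. That event forces a mean of $M$ independent exponential variables below $CM^{-c}$, so its probability is at most $e^{-cM\log M}$. By Corollary 1, every code with frames of fixed size has a much larger excess latency. The outage approximation omits the noise fluctuations that dominate in this limit.

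## VI. Conclusion

We determined how the reliability of a massive MIMO uplink with a fixed deadline scales with the array, the load and the feedback. Under a peak constraint, with $d\ge2$, a unique bottleneck and enough feedback, we found the exact leading term. The optimal policy queues descriptions of errors, in place of repeating packets.

The results are asymptotic, and we have not estimated the array size at which they become accurate. The leading constant remains open for tied bottlenecks and for little feedback. We have not determined the order under the average constraint when $d\ge2$ and $Q$ is much larger than $(\log M)^{n/2}$.

## Appendix A: Preliminaries

In the proofs, $\epsilon>0$ is small and is fixed before $M\to\infty$. The constants $c,C$ may depend on $\epsilon$, but the constant in $O(\epsilon)$ does not.

The assumptions give $\|\mathcal Lv\|\le C|v|$ and $c\sqrt M|v|\le\|\mathcal Lv\|_F\le C\sqrt M|v|$. Near the outputs allowed by the peak constraint, the Fisher metrics are therefore uniformly equivalent to the Euclidean metric and uniformly Lipschitz in $\theta$. By the Arzelà–Ascoli theorem, we may argue along a subsequence on which they converge uniformly. Charts are chosen for the limit metric.

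We use two facts from real algebraic geometry.

**(F1)** The part of an $n$-dimensional semialgebraic set inside a ball of radius $\tau$ can be covered by $C(1+\tau/\delta)^n$ balls of radius $\delta$. The constant depends only on the set [14, Ch. 5].

**(F2)** A compact semialgebraic set of dimension $n$ is the union of a relatively open smooth $n$-manifold, its regular part, and a closed semialgebraic set of smaller dimension. The complement of a dense semialgebraic subset has dimension less than $n$ [15].

We also use two Gaussian estimates.

**(G1) Change of measure.** Let $\mathbf A=\boldsymbol\Sigma'^{-1/2}(\boldsymbol\Sigma-\boldsymbol\Sigma')\boldsymbol\Sigma'^{-1/2}$ have eigenvalues $a_i\in[-\frac12,\frac12]$. For $1<\alpha\le2$, the Rényi divergence of $\mathcal{CN}(0,\boldsymbol\Sigma)$ from $\mathcal{CN}(0,\boldsymbol\Sigma')$ is
$$\sum_i\Big[-\log(1+a_i)-\frac{\log(1-(\alpha-1)a_i)}{\alpha-1}\Big]\le\Big(\frac\alpha2+C\|\mathbf A\|\Big)\|\mathbf A\|_F^2 .$$
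With $\boldsymbol\Sigma-\boldsymbol\Sigma'$ fixed, increasing $\boldsymbol\Sigma'$ in the semidefinite order cannot increase either norm of $\mathbf A$. Suppose that, over several frames, the conditional divergences of $\mathbb P$ from $\mathbb P'$ are bounded by constants with sum $D$. Then Hölder's inequality gives
$$\mathbb P'(\mathcal E)\ge\mathbb P(\mathcal E)^{\alpha/(\alpha-1)}e^{-D}\quad\text{for every event }\mathcal E.$$

**(G2) Quadratic forms.** Let $\mathbf y\sim\mathcal{CN}(0,\boldsymbol\Sigma)$, let $\mathbf B$ be Hermitian, and put $\mathbf A=\boldsymbol\Sigma^{1/2}\mathbf B\boldsymbol\Sigma^{1/2}$. Bernstein's inequality for exponential variables gives
$$\mathbb P\big(\mathbf y^H\mathbf B\mathbf y-\operatorname{tr}\mathbf A\ge\tau\big)\le\exp\Big(-\frac{\tau^2}{2(\|\mathbf A\|_F^2+\|\mathbf A\|\tau)}\Big).$$
Let $\hat\theta$ minimize $\|\mathbf y\mathbf y^H-\mathbf I-\mathcal L\theta\|_F$. This estimate is unbiased, and each coordinate equals $\mathbf y^H\mathbf B\mathbf y/M$ plus a constant, with $\|\mathbf B\|\le C$. Under the peak constraint it follows that
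$$\mathbb P(|\hat\theta-\theta|\ge\tau)\le Ce^{-cM\tau^2},\qquad 0\le\tau\le1. \tag{4}$$

## Appendix B: Proof of Theorem 1

### Part (a)

Rounding and truncating a Gaussian with a large standard deviation $\varsigma$ gives a finitely supported law $p$ on $\mathbb Z^n$ with
$$H(p)\ge\frac n2\log(2\pi e\varsigma^2)-\epsilon,\qquad \mathbb E_p(|z|+\sqrt n)^2\le(1+\epsilon)n\varsigma^2.$$
Put $\delta=\sigma/\varsigma$.

By (F1) and (F2), the points of $\mathcal M$ within distance $\tau$ of its nonregular part can be covered by $O(\tau\delta^{-n})$ balls of radius $\delta$. Fix $\tau$ so small that these points can be divided into at most $\epsilon V\delta^{-n}/|\operatorname{supp}p|$ *exceptional cells* of Fisher diameter at most $\delta$.

The rest of $\mathcal M$ lies in a compact subset of the regular part. Cover it by finitely many sets $\psi_i(\mathcal K_i)$. Here the sets $\mathcal K_i\subset\mathbb R^n$ are compact with total volume at most $(1+\epsilon)V$. Each $\psi_i$ is a chart defined near $\mathcal K_i$ whose derivative does not increase lengths.

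Define an auxiliary channel as follows. In each frame, draw an independent $z\sim p$, and let $\theta=\phi_S(x)$.

- If $\theta$ is in an exceptional cell, let $\zeta=(\text{cell},z)$, and let $\theta'$ be a fixed point of that cell.
- Otherwise write $\theta=\psi_i(u)$ by a fixed rule, and round $u/\delta$ to $\bar u\in\mathbb Z^n$. Let $\zeta=(i,\bar u+z)$ and $\theta'=\psi_i(\delta(\bar u+z))$.

The output is generated with $\theta'$ in place of $\phi_S(x)$, and the other users' contribution is unchanged. The label $\zeta$ determines $\theta'$. Given $x$, it also determines $z$. It ranges over a set $\mathcal N$ of size at most $(1+3\epsilon)V\delta^{-n}$. Moreover,
$$|\theta'-\theta|_\theta\le(1+o(1))\,\delta\,(|z|+\sqrt n). \tag{5}$$

Run any policy over this channel for $L'=\lceil(d-1)R/(n/2-6\epsilon)\rceil$ frames. Note that $L'=\Theta(\log M)$, so $L'\le L$. Call the noise sequence *typical* if
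$$\prod_tp(z_t)\le e^{-L'(H(p)-\epsilon)},\qquad\sum_t(|z_t|+\sqrt n)^2\le(1+2\epsilon)n\varsigma^2L'.$$
It is typical with probability tending to one.

Compare this channel with one in which the labels are independent and uniform on $\mathcal N$. In that channel the outputs are independent of the packets of $S$. The first $L'-d+1$ packets of these users are then all decoded correctly with probability at most $e^{-(L'-d+1)R}$.

On typical sequences, the likelihood ratio between the two channels is at most
$$\big(|\mathcal N|e^{-H(p)+\epsilon}\big)^{L'}\le e^{L'(R-n/2+5\epsilon)},$$
by (1). So in the auxiliary channel, the probability of typical noise together with correct decoding is at most
$$e^{(d-1)R-L'(n/2-5\epsilon)}\le e^{-\epsilon L'}\to0.$$

Consequently, some fixed typical sequence gives an error probability of at least $1/2$. Fix that sequence, and apply (G1) with $\alpha=1+\epsilon$ and (5). The true channel satisfies
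$$-\log P_e\le(1+O(\epsilon))\frac{M\sigma^2nL'}2+C=(1+O(\epsilon))\Lambda.$$
Now let $\epsilon\to0$. The argument did not require the users in $S$ to encode separately. ∎

### Part (b)

Partition the space of $\theta$ into cubes of side $\delta<1$. Let $\Pi_t$ be the cube that contains $\phi_S(x_t)$. Describe $\Pi_t$ by first giving the integer $\lceil|\phi_S(x_t)|\rceil$, and then applying (F1) to the range of $\phi_S$. This gives
$$H(\Pi_t)\le n\log(1/\delta)+C\big(1+\mathbb E|\phi_S(x_t)|\big).$$
Since $|\phi_S(x)|\le C|x|^2$, the average constraint implies
$$\sum_tH(\Pi_t)\le(L+d)\big(n\log(1/\delta)+C'\big)$$
for a constant $C'$. Choose $\delta$ so that $n\log(1/\delta)+C'+\log Q=R-2$. Then $\delta=\Theta(Q^{1/n}M^{-\rho/2})$, which tends to zero.

Let $\mathcal Z$ consist of all cubes, all feedback symbols and all packets of users outside $S$. The chain rule gives
$$\sum_{t=1}^LH(W_{S,t}\mid W_{S,1},\dots,W_{S,t-1},\mathcal Z)\ge LR-(L+d)(R-2)\ge L.$$
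Fix a frame $t$ whose term is at least one.

Consider replacing the packets of $S$ in frames $t,\dots,t+d-1$, while keeping the feedback and all other packets fixed. Let $\mathcal A$ be the event that some replacement changes $W_{S,t}$ but leaves $\Pi_t,\dots,\Pi_{t+d-1}$ unchanged. The conditioning variables determine whether $\mathcal A$ occurs, and outside $\mathcal A$ they determine $W_{S,t}$. Hence $\mathbb P(\mathcal A)\ge1/R$.

If $P_e\ge1/(2R)$, we are done. Otherwise, $\mathcal A$ and correct decoding occur together with probability at least $1/(2R)$. The window has only $M^{O(1)}$ possible packet strings and feedback strings. So there are fixed packet strings $w,w'$ with $w_t\ne w'_t$, and a fixed feedback string $f$ for frames $t,\dots,t+d-2$, with the following property. Given that $w$ is sent, this event $\mathcal E$ has probability at least $M^{-C}$:

> The feedback is $f$, the strings $w$ and $w'$ give the same cubes under $f$, and the decision on packet $t$ is $w_t$.

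Let $\mathcal G$ contain the other users' packets and everything before frame $t$. Given $\mathcal G$, consider the two Gaussian output laws with inputs computed from $(w,f)$ and from $(w',f)$. On $\mathcal E$, these agree with the actual laws given $w$ and given $w'$.

Equality of the cubes is determined by $\mathcal G$. When it holds, the two laws have order-2 divergence at most $CM\delta^2$. This follows from (G1), because every covariance is at least $\mathbf I$. By (G1) and Jensen's inequality over $\mathcal G$,
$$\mathbb P(\mathcal E\mid w')\ge M^{-C}e^{-CM\delta^2}.$$
Under $w'$, the event $\mathcal E$ is an error, and $w'$ has probability at least $M^{-C}$. Thus
$$-\log P_e\le CM\delta^2+C\log M=O(M^{1-\rho}Q^{2/n}).$$

For $d=1$, the window contains no feedback. Choose $t$ with $\mathbb E|\phi_S(x_t)|\le C$, and choose $\delta=\Theta(M^{-\rho/2})$ so that $H(\Pi_t)\le R-1$. Then $H(W_{S,t}\mid\mathcal G,\Pi_t)\ge1$, and the same argument applies for every $Q$. ∎

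## Appendix C: Proof of Lemma 1

Set $\mathbf E_{m+1}=\mathbf E_m$ and $\boldsymbol\Psi_m=\mathbf I$, and let $p=(x-\tilde x)/\Delta_\ell$. By (3),
$$p=\mathbf E_\ell v+\mathbf E'_\ell v'+\mathbf E_{\ell+1}e+O(1/q_0)$$
for some $e$ with $|e|_\infty\le1/(1+\kappa)$. Hence $|p|\le C|(v,v')|$, and
$$\mathbf Dp=\mathbf D\mathbf E_{\ell+1}(\boldsymbol\Psi_\ell^{-1}v+e)+\mathbf D\mathbf E'_\ell v'+O(1/q_0).$$
The matrix $[\mathbf D\mathbf E_{\ell+1},\mathbf D\mathbf E'_\ell]$ has full column rank, because all bases span the same space under $\mathbf D$.

Suppose $v\ne0$, and let $i$ index the exchanged column. The vectors $\boldsymbol\Psi_\ell^{-1}v$ and $v$ have the same $i$th entry, and they are equal if that entry is zero. Since $v$ is an integer vector, $|\boldsymbol\Psi_\ell^{-1}v|_\infty\ge1$. Therefore
$$|\boldsymbol\Psi_\ell^{-1}v+e|_\infty\ge\frac\kappa2\,|\boldsymbol\Psi_\ell^{-1}v|_\infty .$$
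If $v=0$, then $|v'|\ge1$. In both cases, $|\mathbf Dp|\ge c|(v,v')|$ for large $q_0$.

Since $\phi$ is quadratic, $\phi(x)-\phi(\tilde x)=\Delta_\ell\,d\phi\big(\frac{x+\tilde x}2\big)p$. Take $\mathcal U$ so small that $d\phi$ stays close to $\mathbf D$ on it. ∎

## Appendix D: Proof of Theorem 2

Take $x^\circ$ generic and strictly inside the peak constraint. Use (3) with $\kappa=1$, no inner term, and a small constant $\Delta_0$. For a large constant $j_0$, put
$$q_\ell=2^{\lceil\beta_\ell(\rho/2)\log_2M\rceil+j_0},\qquad q'_\ell=\big\lceil M^{(1-\kappa')\beta_\ell\rho/2}\big\rceil. \tag{6}$$
By (2), each user outside $S$ can send its whole packet in one frame. Each user in $S$ has at least $r_k\log_2M+j_0$ bits per frame. Also, $\Delta_m=\Theta(M^{-\rho/2})$.

The base station chooses the constellation point whose image is nearest to $\hat\theta$. By Lemma 1 and (4), a frame is decoded wrongly with probability at most $Ce^{-cM^{1-\rho}}$. A union bound over the session proves achievability for $d=1$, and also whenever $Q$ is bounded.

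Now let $d\ge2$. Let $q$ be the largest power of two not exceeding $\min\{Q^{1/n},\sqrt{\log M}\}$. We may assume $q\ge q_0$. Extend the list of bases, if necessary, so that $\beta_m>0$. Split layer $m$ into two layers with the same base and with ranges $q_m/q$ and $q$. The new last layer has no digits of users outside $S$, and its spacing is $\delta=\Theta(M^{-\rho/2})$. Call its digits *exposed* and all other digits *protected*.

By Lemma 1, an error in a protected digit requires $|\hat\theta-\theta|\ge cq\delta$. The error $z_t\in\mathbb Z^n$ in the exposed digits therefore always satisfies
$$|z_t|\le C\min\{q,\ |\hat\theta-\theta|/\delta\}.$$
By (4), there is $\mu=cM\delta^2$ such that $\mathbb E[e^{\mu|z_t|^2}\mid\text{past}]\le C$.

The base station broadcasts its estimate of the exposed digits, which takes $q^n\le Q$ values. Each user in $S$ fills its exposed digits from its new packet. It appends the remaining $c_k=\Theta(\log M)$ bits to a first-in first-out queue.

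Its protected bits begin with its coordinates of $z_{t-1}$ in a signed unary code, where $z_0=0$. This takes at most $|z_{t-1}|^2+2n$ bits, and always $o(\log M)$ bits. The remaining protected bits serve the queue. For $j_0\ge2n+2$, at least $c_k+1-|z_{t-1}|^2$ bits of service are available. Dummy packets are used after frame $L$.

Suppose that no protected digit is decoded wrongly. Then the base station can track all queues, and it corrects the exposed digits one frame later. If packet $t$ is unfinished after frame $t+1$, let $t_0\le t$ be the start of its busy period. Comparing arrivals and service gives
$$\sum_{i=t_0}^{t+1}\big(|z_{i-1}|^2-1\big)>c_k.$$
Since $Ce^{-\mu}\le1$, Chernoff's bound gives probability at most $e^{-\mu c_k}$ for each such window. Altogether,
$$P_e\le CL^2\big(e^{-cM\delta^2q^2}+e^{-cM\delta^2\log M}\big).$$
This is the required bound, because $\log L=o(M^{1-\rho})$. ∎

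## Appendix E: Proof of Theorem 3

Put $g=\log M$ and $\kappa=\epsilon/(n(m+1))$. Let $\sigma'=\sigma e^{-C_1\epsilon}$, where the constant $C_1$ is independent of $\epsilon$ and is chosen in Step 5. Label one user in $S$ as user 1.

### Step 1: Filling the signal space

Fix small inputs for the users outside $S$, such that almost every choice of inputs for $S$ gives a generic point. The resulting outputs form a translate $\mathcal M'$ of $\mathcal M$. By continuity, we can make its volume at least $(1-\epsilon)V$.

By (F2), almost every point of $\mathcal M'$ is regular and has a generic preimage $x^\circ$ strictly inside the peak constraint. At such a point, $u\mapsto\phi(x^\circ+\mathbf E_1u)$ is a local chart. Scale $\mathbf E_1$ so that $\mathbf D\mathbf E_1$ spans unit Fisher volume. Since $\det\boldsymbol\Psi_\ell=1$, every $\mathbf D\mathbf E_\ell$ spans unit volume.

Shrink $\mathcal U$ so that its closure is compact and consists of generic, feasible inputs. Also require that the volumes spanned by $d\phi(x)\mathbf E_\ell$ lie in $[1-\epsilon,1+\epsilon]$ on $\mathcal U$.

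Choose disjoint compact subsets of finitely many of these charts that cover all but a fraction $\epsilon$ of the volume of $\mathcal M'$. Approximate them by slightly shrunken grid cubes. For a small constant $\Delta_0$, this gives $J$ closed cubes of side $\Delta_0$ with disjoint images, and
$$J\Delta_0^n\ge(1-O(\epsilon))V. \tag{7}$$
Call these cubes *patches*. In each patch, place the constellation (3) at the corner of the cube, using the matrices of its chart. The ranges chosen below put every input within $o(1)$ of its cube. Different patches therefore stay a constant distance apart at the output.

Let $\eta$ be the minimum of $n(A)-\lambda(A)$ over nonempty proper subsets $A$ of $S$. Uniqueness of the bottleneck gives $\eta>0$. If $|S|=1$, put $\eta=1$. Choose an integer $j_*$ and a number $B$ such that
$$\Delta_0=(1+\kappa)^{m+1}2^{j_*}B\sigma',\qquad g^{8(2n+1)/\eta}\le B\le2g^{8(2n+1)/\eta}. \tag{8}$$
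Then $j_*=(\rho/2)\log_2M+O(\log g)$.

The layers have ranges $q_\ell=2^{j_\ell}$. The widths $j_\ell=(\beta_\ell+o(1))j_*$ may vary from frame to frame, but always sum to $j_*$. Thus $\Delta_m=(1+\kappa)B\sigma'$ is fixed, and the users in $S$ share $b=nj_*$ bits per frame. The other users send their packets at once, with $q'_\ell$ as in (6). All $\beta_\ell$ are positive, so $q_\ell/q'_\ell\to\infty$ and Lemma 1 applies.

### Step 2: Inner codewords and feedback

In each patch, user $k\in S$ has a codebook $w_k(1),\dots,w_k(2I_k^\circ)$, where
$$I_k^\circ=\big\lceil B^{\lambda_k(1+\eta/(8n))}\big\rceil.$$
In a given frame it uses the first $I_k$ codewords, with $I_k^\circ\le I_k\le2I_k^\circ$.

Draw the codewords independently. Each is the sum of two independent parts:

- a combination of the user's columns of $\mathbf E_m$, with independent coefficients uniform on $[0,B]$;
- independent perturbations, uniform on $[0,B/g]$, in all of the user's input coordinates.

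For a tuple $s=(s_k)_{k\in S}$, the inner term is $\sigma'w(s)$, where $w(s)=\sum_kw_k(s_k)$. It has the form required in (3).

The base station first decodes $\bar x$, the input without its inner term. It does so by finding the point nearest to $\hat\theta$, over all patches, digits and allowed inner terms. By Lemma 1 and (4), this fails with probability at most $Ce^{-cM\sigma^2g^2}$.

Let $\bar{\boldsymbol\Sigma}$ be the covariance at $\bar x$. Restrict $d\phi(\bar x)$ to the inputs of $S$, and choose a Fisher-orthonormal basis $v_1,\dots,v_n$ of its range. Let $\mathbf H$ be the matrix of the restriction in this basis. The base station computes
$$\zeta_i=\frac1{M\sigma'}\operatorname{tr}\big[\bar{\boldsymbol\Sigma}^{-1}(\mathcal Lv_i)\bar{\boldsymbol\Sigma}^{-1}(\mathbf y\mathbf y^H-\bar{\boldsymbol\Sigma})\big].$$
With the true $\bar x$, we have $\mathbb E\zeta=\mathbf Hw(s)+O(\sigma'B^2)$. Define $\xi=\zeta-\mathbb E\zeta$, always using the true $\bar x$.

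The true covariance is within $o(1)$ of $\bar{\boldsymbol\Sigma}$ in spectral norm. Apply (G2) along a sufficiently fine finite net of unit directions. Conditionally on the past and the input,
$$\mathbb P(|\xi|\ge\tau)\le Ce^{-(1-\epsilon)M\sigma'^2\tau^2/2},\qquad0\le\tau\le g. \tag{9}$$

Call a frame *good* if $\bar x$ is decoded correctly and $|\xi|\le g/2$. After a good past, a frame fails to be good with probability at most $Ce^{-cM\sigma^2g^2}$. The description below concerns good frames. After any other frame, the terminals may act arbitrarily within the constraints.

The base station broadcasts $\hat\zeta$ and $\hat{\mathbf H}$. These are $\zeta$ and $\mathbf H$ rounded to multiples of $B^{-1}$ and $B^{-2}$, respectively, and clipped to $[-B^2,B^2]$. It also broadcasts the next widths $j_\ell$. This takes at most $g^{C_0}$ values, with $C_0$ independent of $\epsilon$. In a good frame,
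$$z:=\hat\zeta-\hat{\mathbf H}w(s)=\xi+o(1).$$

A tuple $s'$ is *listed* if $|\hat\zeta-\hat{\mathbf H}w(s')|\le g$. The true tuple is listed. A listed tuple is *shared* if it has a codeword in common with another listed tuple, and it is *isolated* otherwise. Define
$$f(s')=e^{-|\hat\zeta-\hat{\mathbf H}w(s')|^2/2},\qquad\Phi=(2\pi)^{n/2}B^{-n}\prod_{k\in S}I_k=\Theta(B^{\eta/8}).$$

**Lemma 2.** *There is a constant $C_2$ such that, for large $M$, codebooks exist with the following properties. For every patch, every choice of the sizes $I_k$, and every possible pair $(\hat\zeta,\hat{\mathbf H})$, at most $C_2$ tuples are shared, and the sum of $f$ over the isolated tuples is at most $(1+4\epsilon)\Phi$.*

*Proof.* There are $B^{O(1)}$ cases, so fix one of them.

The density of $\hat{\mathbf H}w(s)$ is at most $B^{-n}/|\det\hat{\mathbf H}\mathbf E_m|$. Hence $\sum_s\mathbb Ef(s)\le\Phi':=(1+2\epsilon)\Phi$.

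Isolated tuples have no codewords in common. As in the disjointness argument of Erdős and Tetali [16], we have
$$\exp\Big(\epsilon\sum_{s\text{ isolated}}f(s)\Big)\le\sum_{\mathcal D}\prod_{s\in\mathcal D}\big(e^{\epsilon f(s)}-1\big),$$
where $\mathcal D$ ranges over all families of tuples with no codewords in common. The factors in each product are independent, and $0\le f\le1$. So the expectation of the right side is at most $\exp((e^\epsilon-1)\Phi')$. By Markov's inequality, the sum of $f$ exceeds $(1+\epsilon)\Phi'$ with probability at most $e^{-\epsilon^2\Phi'/4}$. This is smaller than every power of $1/B$.

To bound the number of shared tuples, choose listed tuples one after another. Call a codeword *fresh* if no earlier chosen tuple uses it. Consider a tuple whose fresh codewords are those of the users in $A\ne\emptyset$.

Among these users' columns of $\hat{\mathbf H}$, some $n(A)$ columns have least singular value at least $c$. Using the perturbations in those coordinates, the conditional probability that the tuple is listed is at most $C(g^2/B)^{n(A)}$. There are at most $CB^{\lambda(A)+\eta/8}$ choices for the fresh indices. By (8), the product of these two bounds is at most
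$$CB^{\eta/4}\quad\text{if }A=S,\qquad CB^{-3\eta/4}\quad\text{otherwise}. \tag{10}$$

Call a tuple *mixed* if some but not all of its codewords are fresh. A *step* appends either one mixed listed tuple, or an entirely fresh listed tuple followed by a mixed one. For fixed $i$, the old codewords can be chosen in boundedly many ways during $i$ steps. By (10), the expected number of sequences of $i$ steps is therefore at most $C_iB^{-i\eta/2}$.

If more than $(2i)^{|S|}$ tuples are shared, then $i$ steps are possible. Indeed, before each step some shared tuple $s$ has a fresh codeword. If $s$ is mixed, append it. Otherwise, take a listed $s'\ne s$ that has a codeword in common with $s$. If $s'$ is mixed, append it. If $s'$ is entirely fresh, append $s$ and then $s'$.

Choose $i$ so large that $B^{-i\eta/2}$ beats the union bound over all cases. ∎

### Step 3: Describing the tuple

Fix codebooks as in Lemma 2, and put $h'=\lceil\log_2C_2\rceil$. Each isolated tuple $s$ forms a *class* of weight $f(s)$. All shared tuples together form one class of weight $2^{h'|S|}$. The total weight is at most $(1+5\epsilon)\Phi$.

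Every user in $S$ knows the class of the true tuple. If its own codeword occurs in exactly one listed tuple, that tuple is the true one. If it occurs in several, then all of them are shared.

In the next frame, the first $h=\lceil\sqrt g\rceil$ bits of user 1 form a header. A *slot* is a pair consisting of a patch and a header word. Give a class of weight $f$ exactly
$$\Big\lceil\frac{J2^hf}{(1+6\epsilon)\Phi}\Big\rceil \tag{11}$$
slots, all in one patch. A greedy assignment achieves this. Each class needs $o(2^h)$ slots, and rounding adds only $B^{O(1)}=o(2^h)$ slots in total.

In frame $t$, the users in $S$ use the patch assigned to the true class of frame $t-1$. User 1 may choose any of the $Z_t$ slots of that class. If the class is the shared one, each user also spends $h'$ bits to identify its previous codeword among those in the shared tuples. In frame 1, use a fixed patch and $Z_1=2^h$.

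For $k\in S\setminus\{1\}$, choose integers $c_{k,t}=c_k$ and $I_{k,t}=I_k\in[I_k^\circ,2I_k^\circ]$ such that
$$\lceil M^{r_k}\rceil\le I_k2^{c_k}\le(1+o(1))\lceil M^{r_k}\rceil.$$
For user 1, choose $c_{1,t}$ and $I_{1,t}$ so that the same bounds hold for $Z_tI_{1,t}2^{c_{1,t}}$.

A new packet is now split into a codeword index, a slot index in the case of user 1, and $c_{k,t}$ bits. These bits join a first-in first-out queue. The user's digits carry its header and identification bits, followed by bits from the queue. Dummy packets are used after frame $L$.

From frame $t$, the base station learns the slot and the class. It therefore knows the tuple of frame $t-1$ and all the numbers $c_{k,t}$ and $I_{k,t}$. Since $d\ge2$, only the queued bits can be late.

### Step 4: Balancing the queues

Let $a_{k,t}$ be $c_{k,t}$ plus the user's header and identification bits in frame $t$, and let $a_t=\sum_{k\in S}a_{k,t}$. Since $1\le Z_t\le2^h$, we have $a_{k,t}=r_k\log_2M+O(h)$.

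The base station grants $b_{k,1}=br_k/r(S)+O(1)$ bits to user $k$ in the first frame. Afterwards it grants
$$b_{k,t+1}=a_{k,t}-\frac{r_k}{r(S)}(a_t-b).$$
It rounds the grants to integers with sum $b$ and with bounded cumulative rounding error. To do this, it rounds the cumulative grants of the users $k\ne1$ and gives user 1 the remainder. Then $b_{k,t}=r_k\log_2M+O(h)$, and uniformly over all windows,
$$\sum_{i=t_0}^t(a_{k,i}-b_{k,i})=\frac{r_k}{r(S)}\sum_{i=t_0}^t(a_i-b)+O(h). \tag{12}$$

We check that the widths $j_\ell$ can realize these grants. Join two users in $S$ if some exchange between bases replaces a coordinate of one by a coordinate of the other. Suppose this graph had a proper component $A$. Then all bases would contain equally many coordinates of $A$. That number would equal both $n(A)$ and $\lambda(A)$, contradicting uniqueness of the bottleneck. So the graph is connected.

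Moving one unit of width between two suitable layers transfers one bit along any edge of the graph. Start with integer widths $\beta_\ell j_*+O(1)$ that sum to $j_*$. By (2), $O(h)$ transfers give exactly the required grants. The widths remain $(\beta_\ell+o(1))j_*$.

### Step 5: The probability of a late packet

Put $z_0=\xi_0=0$ and $I_{1,0}=I_{1,1}$. The packet splitting and (11) give
$$a_t\log2\le R+\frac n2\log2\pi-\log(JB^n)+\frac{|z_{t-1}|^2}2+\log\frac{I_{1,t-1}}{I_{1,t}}+O(\epsilon).$$
For the shared class, its weight exactly pays for the identification bits. For $t=1$, the inequality holds because $\Phi\to\infty$.

By (7) and (8),
$$b\log2+\log(JB^n)\ge\log V-n\log\sigma'-O(\epsilon).$$
Subtracting and using (1), we get
$$(a_t-b)\log2\le\frac{|z_{t-1}|^2}2+\log\frac{I_{1,t-1}}{I_{1,t}}+n\log\frac{\sigma'}\sigma+O(\epsilon).$$
Choose $C_1$ so that the last two terms sum to at most $-2\epsilon$. Since $z=\xi+o(1)$, it follows that
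$$(a_t-b)\log2\le X_{t-1}+\log\frac{I_{1,t-1}}{I_{1,t}},\qquad X_t=\frac{1+\epsilon}2|\xi_t|^2-\epsilon. \tag{13}$$

Suppose that all frames are good and that packet $t$ of user $k$ is late. Let $t_0\le t$ be the start of its busy period. All queue service in frames $t_0,\dots,t+d-1$ went to packets $t_0,\dots,t$. Therefore
$$\sum_{i=t_0}^t(a_{k,i}-b_{k,i})\ge(d-1)r_k\log_2M-O(h).$$
The logarithms in (13) telescope to at most $\log2$. Together with (12), this gives
$$\sum_{i=t_0}^tX_{i-1}\ge(d-1)R-O(h). \tag{14}$$

Take $\mu=(1-3\epsilon)M\sigma'^2$. Integrating (9) gives, after a good past and for large $M$,
$$\mathbb E\big[e^{\mu X_t}\mathbf 1\{\text{frame }t\text{ is good}\}\mid\text{past}\big]\le Ce^{-\mu\epsilon}\le1.$$
So for each window, the probability that (14) holds with all frames good is at most $e^{-\mu((d-1)R-O(h))}$. Hence
$$P_e\le CL^2\,e^{-\mu((d-1)R-O(h))}+CL\,e^{-cM\sigma^2g^2}.$$

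Now $h=o(R)$, $\log L=o(\Lambda)$ and $\Lambda=o(M\sigma^2g^2)$. Thus $-\log P_e\ge(1-O(\epsilon))\Lambda$. Letting $\epsilon\to0$ completes the proof. ∎
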